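\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\CL}{CLKID$^\omega$}
\newcommand{\N}{\mathbb{N}}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\oz}{\overline{z}}
\newcommand{\ot}{\overline{t}}
\newcommand{\oh}{\overline{h}}
\newcommand{\og}{\overline{g}}
\newcommand{\om}{\overline{m}}

\begin{document}

\title{Cyclic Proof and Induction on the Heights of Assumptions are Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brotherston and Simpson conjectured that their cyclic calculus \CL, for classical first-order logic with inductive definitions, proves the same sequents as Martin-L\"of's induction rule. Berardi and Tatsuta refuted this, which left \CL\ without a matching inductive calculus and without a completeness theorem. We supply both, for every finite set of ordinary productions and with no arithmetic assumed of the objects. A sequent has a cyclic proof if and only if it has a finite proof by induction on the heights of derivations, where heights can be compared and incremented, and an induction hypothesis may bound the heights of its atomic assumptions but not of its conclusion. Equivalently, the sequent holds in all Henkin models that carry possibly nonstandard heights obeying a minimal counterexample principle for tuples. The restriction on conclusions cannot be dropped. If one gives up the rule that bounds the height of a newly derived atom, arbitrary well-founded measures on heights may be used, and the provable sequents are still the same.
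\end{abstract}

\section{Introduction}

A cyclic proof argues by case analysis and returns to sequents that it has met before. It states no induction hypothesis, and a condition on its infinite paths makes it sound. It is natural to ask which principle of induction such proofs amount to.

Brotherston and Simpson \cite{BS} conjectured that their cyclic calculus \CL\ is equivalent to the calculus LKID, which has Martin-L\"of's induction rule. Voicu and Li \cite{VL} announced a proof. They put tags on inductive atoms, and formed induction hypotheses by conjoining formulas extracted from the sequents of the cyclic proof. The conjecture was later refuted by Berardi and Tatsuta \cite{BT}, so no such translation into LKID exists. Thus \CL\ is too strong for Henkin semantics and, being effective, too weak for standard semantics. As far as we know, no inductive calculus and no natural class of models has been shown to match it in general.

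In this paper we show that the plan of \cite{VL} leads to an exact answer if tags are read as heights of derivations and are kept inside the hypotheses. Write $A^h$ for ``the atom $A$ has a derivation of height at most $h$''. Our calculus LKIH has finite proofs, and allows ordinary induction on heights for conjunctions of formulas
$$
\forall\oh\,\forall\ox\,(\theta\wedge A_1^{\tau_1}\wedge\dots\wedge A_k^{\tau_k}\rightarrow\psi).
$$
Here $\theta$ speaks about heights only, using zero, successor and order, and $\psi$ does not mention heights. Theorem~\ref{main} states that, for sequents without heights, provability in \CL, provability in LKIH, and validity in \emph{graded models} coincide. Graded models are Henkin models with a notion of height for which definable sets of tuples have members of least height.

The difficult part is to remove heights from an LKIH proof. Such a proof can compare the heights of unrelated atoms, choose minimal counterexamples, and bound the height of an atom that it has just derived. The rules and traces of \CL\ provide for none of these steps. The same method shows that, if the last kind of step is given up, no well-founded measure on heights goes beyond \CL\ (Theorem~\ref{measures}). Allowing heights in $\psi$ does go beyond it (Proposition~\ref{sharp}).

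Section 2 reviews earlier work, and Section 3 defines the calculi and the models. Section 4 proves the equivalence. Section 5 lists some remaining questions.

\section{Related Work}

We work in the setting of \cite{BS}, where first-order logic is extended with the ordinary productions of Martin-L\"of \cite{ML}. Three calculi are studied there. LKID is sound and complete for Henkin models. The calculus LKID$^\omega$ of infinite proofs is sound and complete for standard models. Its regular proofs form \CL, which contains LKID. The 2-Hydra statement of \cite{BT} shows that this containment is strict. From \cite{VL} we take the idea of tags and of hypotheses assembled from \emph{extracts} of sequents. We use the definition of cyclic proof in \cite{BS}, with equality, and not the variant in \cite{VL}.

Cyclic and inductive proofs are known to agree when the language itself can express the measure that decreases. Sprenger and Dam \cite{SD} prove this for a $\mu$-calculus in which both systems have ordinal variables. Simpson \cite{Sim} proves it for Peano arithmetic. Berardi and Tatsuta \cite{BTa} prove it for inductive definitions over arithmetic, using predicates with stage numbers. Das \cite{Das} relates the logical complexity of cyclic and inductive proofs in arithmetic, in both directions. Leigh and Wehr \cite{LW} give a direct translation for arithmetic. Grotenhuis and Otten \cite{GO} translate abstract cyclic proofs into an extended system with well-founded induction.

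Our translation of cyclic proofs into inductive ones (Lemma~\ref{forward}) is a variant of these results, and we claim no novelty for it. We obtain it from the ranking functions of Lee \cite{Lee,BL09} for size-change termination \cite{LJB}. What is new is the return to a calculus that cannot speak of heights, and the resulting completeness theorem. Two known ideas enter that argument. One is to guess a minimum and to backtrack when the guess is refuted, as in Hilbert's substitution method and Coquand's game semantics \cite{Coq}. The other is to pump a play against a finite-memory strategy, as Boja\'nczyk \cite{Boj} does for the limitedness problem.

\section{Preliminaries}

\subsection{First-order logic with inductive definitions}

Fix a countable first-order language $\Sigma$ with equality, in which finitely many predicate symbols are inductive and the others are ordinary. Formulas and sequents of $\Sigma$ are called \emph{plain}. By an \emph{atom} we always mean an atomic formula whose predicate is inductive. Sequents $\Gamma\vdash\Delta$ are pairs of finite sets of formulas, and we identify formulas that differ only in bound variables.

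\begin{defi}[Inductive definition set]
We fix a finite set $\Phi$ of \emph{productions}
$$
r:\quad\frac{Q_1\ \dots\ Q_l\quad B_1\ \dots\ B_n}{B},
$$
where $B,B_1,\dots,B_n$ are atoms and $Q_1,\dots,Q_l$ are atomic formulas with ordinary predicates.
\end{defi}

For atoms $A,A'$ with the same predicate, $A\approx A'$ is the conjunction of the equations between corresponding arguments. Let $r$ be as above, with variables $\oy$, renamed apart. For atoms $A,A_1,\dots,A_n$ with the predicates of $B,B_1,\dots,B_n$, let $C_r(A;A_1,\dots,A_n)$ be the plain formula
$$
\exists\oy\,\Big(A\approx B\wedge\bigwedge_i Q_i\wedge\bigwedge_j A_j\approx B_j\Big).
$$
It says that $r$ derives $A$ from $A_1,\dots,A_n$.

\begin{exam}
The predicate $\nat$ has the productions
$$
\frac{}{\nat\,0}\qquad\frac{\nat\,y}{\nat\,(S\,y)}.
$$
For the second, $C_r(\nat\,x;\nat\,x')$ is equivalent to $x=S\,x'$.
\end{exam}

Let LKR be the classical sequent calculus with weakening, cut, substitution and the equality rules, together with the right rule of each production. This rule infers $\Gamma\vdash B,\Delta$ from the sequents $\Gamma\vdash Q_i,\Delta$ and $\Gamma\vdash B_j,\Delta$, for any instance of the production. LKID adds Martin-L\"of's rule, which says that inductive predicates are contained in any formulas closed under their productions. A \emph{Henkin model} is a $\Sigma$-structure that is closed under the productions and satisfies this induction schema.

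\subsection{A proof system for induction on heights (LKIH)}

We add a second sort of \emph{heights}, with variables $g,h,m$ and symbols $0$, $+1$, $<$ and $=$. Its terms are written $\sigma,\tau$. A \emph{height formula} is a formula of this sort alone. Each inductive predicate gets a companion with one more argument, a height. For an atom $A$, the corresponding formula is written $A^\tau$ and called a \emph{tagged atom}. Put
$$
D_A(\tau)\equiv\bigvee_r\exists\oz\,\Big(C_r(A;A_1,\dots,A_n)\wedge\bigwedge_jA_j^\tau\Big).
$$
Here $r$ ranges over the productions for the predicate of $A$, and the arguments of the $A_j$ are distinct new variables $\oz$.

\begin{defi}[Hypothesis]
An \emph{extract} is a formula
$$
\forall\oh\,\forall\ox\,(\theta\wedge A_1^{\tau_1}\wedge\dots\wedge A_k^{\tau_k}\rightarrow\psi),
$$
where $\theta$ is a height formula and $\psi$ is plain. It may have free variables of both sorts. A \emph{hypothesis} is a finite conjunction of extracts.
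\end{defi}

\begin{defi}[Proof in LKIH]
LKIH has the rules of LKR for all two-sorted formulas, so cuts are unrestricted. It also has the initial sequents
$$
\begin{array}{ll}
(\mathit{Ht}) & \vdash\theta\\
(\mathit{Tag}) & A\vdash\exists h\,A^h\\
(\mathit{Untag}) & A^\tau\vdash A\\
(\mathit{Mon}) & \sigma\le\tau,\ A^\sigma\vdash A^\tau\\
(\mathit{Unfold}) & A^\tau\vdash\exists g\,(\tau=g+1\wedge D_A(g))\\
(\mathit{Fold}) & D_A(\tau)\vdash A^{\tau+1}
\end{array}
$$
where $\theta$ is any height formula true in $\N$ under all assignments. Finally it has the rule
$$
\frac{\Gamma\vdash F(0),\Delta\qquad\Gamma,F(h)\vdash F(h+1),\Delta}{\Gamma\vdash F(\tau),\Delta}
$$
for hypotheses $F(h)$, where $h$ is not free in $\Gamma,\Delta$. Proofs are finite trees.
\end{defi}

The side condition of $(\mathit{Ht})$ is decidable, because $(\N,0,+1,<)$ has effective quantifier elimination.

\begin{exam}[Martin-L\"of's rule]\label{mlrule}
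Suppose that formulas $F_P(\oz)$ are closed under the productions of a family of mutually defined predicates $P$. By $(\mathit{Unfold})$ and $(\mathit{Untag})$, the hypothesis $\bigwedge_P\forall\oz\,((P\,\oz)^h\rightarrow F_P(\oz))$ holds at $0$ and passes from $h$ to $h+1$. By $(\mathit{Tag})$, each $P$ is contained in $F_P$. So LKIH contains LKID, and one tagged atom in each extract is enough for this.
\end{exam}

\begin{exam}[2-Hydra]\label{hydra}
Let $p$ be an ordinary predicate. Assume, for all $x,y$ in $\nat$,
$$
\begin{array}{c}
p(0,0),\quad p(S0,0),\quad p(x,S0),\\
p(x,y)\rightarrow p(Sx,SSy),\\
p(Sy,y)\rightarrow p(0,SSy),\quad p(Sx,x)\rightarrow p(SSx,0).
\end{array}
$$
With $\nat$ as its only inductive predicate, LKID cannot conclude that $p$ holds on $\nat\times\nat$ \cite{BT}. In LKIH we use
$$
F(h)\equiv\forall x\,\forall y\,((\nat\,x)^h\wedge(\nat\,y)^h\rightarrow p(x,y)).
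$$
In each assumed implication, every argument on the left is a proper subterm of an argument on the right. So $(\mathit{Unfold})$ and $(\mathit{Mon})$ give the induction step.
\end{exam}

\begin{defi}[Graded model]
A \emph{test} is a formula
$$
T(h)\equiv\exists\ox\,(\varphi\wedge A_1^{g_1}\wedge\dots\wedge A_k^{g_k}),
$$
where $\varphi$ is plain and the $g_i$ are height variables, any number of which may be $h$. A \emph{graded model} is a two-sorted structure that satisfies the initial sequents of LKIH and the following \emph{minimum principle}: for every test and all values of its other free variables, the set of $h$ with $T(h)$ is empty or has a least element.
\end{defi}

The heights of a graded model form a discrete linear order, which need not be well-founded. Every standard model becomes a graded model when it is given its true heights.

\subsection{A cyclic proof system \CL}

\CL\ adds to LKR the \emph{case-split rule}. Its conclusion is $\Gamma,A\vdash\Delta$. For each production for the predicate of $A$, written with new variables, it has the premise
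$$
\Gamma,\ A\approx B,\ Q_1,\dots,Q_l,\ B_1,\dots,B_n\vdash\Delta,
$$
with the equations listed separately.

A \emph{trace pair} $(A,A')$ consists of an atom in the antecedent of the conclusion of an inference and one in the antecedent of a premise. For a substitution inference, $A$ must be the substitution instance of $A'$. For the equality rule
$$
\frac{\Gamma[u/x,t/y]\vdash\Delta[u/x,t/y]}{\Gamma[t/x,u/y],\,t=u\vdash\Delta[t/x,u/y]}
$$
the two atoms must come from the same member of $\Gamma$. For the other rules $A'=A$. In addition, a case-split on $A$ has the pairs $(A,B_j)$, which are \emph{progressing}. A \emph{trace} along a finite or infinite path is a sequence of atoms in which consecutive members form trace pairs. Its progressing pairs are its \emph{progress points}.

\begin{defi}[Proof in \CL\ \cite{BS}]
A \emph{cyclic proof} is a possibly infinite derivation tree, with no open leaves and with finitely many distinct subtrees, in which every infinite branch has a tail carrying a trace with infinitely many progress points.
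\end{defi}

We also view a cyclic proof as a finite graph, by identifying equal subtrees.

\section{Equivalence of LKIH and \CL}

We pass from cyclic proofs to LKIH, from LKIH to graded models, and from graded models back to cyclic proofs.

The first step uses the following theorem of Lee \cite{Lee}; see also \cite[Section~1]{BL09}. Take a finite directed graph with a tuple of variables at each node. Let each edge $e:v\to w$ carry a conjunction $G_e(\oh,\oh')$ of constraints $h'_j\le h_i$ and $h'_j<h_i$. Suppose that along some tail of every infinite path there is a chain of constraints of which infinitely many are strict. Then there are functions $\rho_v$ such that, over $\N$,
\begin{equation}\label{rank}
G_e(\oh,\oh')\rightarrow\rho_w(\oh')<_{\rm lex}\rho_v(\oh).
\end{equation}
Each $\rho_v$ is a minimum of maxima of finitely many tuples of variables and constants, ordered lexicographically. After padding, all values lie in a fixed $\N^d$, and the graph of $\rho_v$ is defined by a height formula.

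\begin{lemma}\label{forward}
Every sequent with a cyclic proof has an LKIH proof that does not use $(\mathit{Fold})$.
\end{lemma}

\begin{IEEEproof}
Let the node $v$ of the proof graph carry $\Gamma_v\vdash\Delta_v$, with free variables $\ox$, and let $A_{v,1},A_{v,2},\dots$ be the atoms in $\Gamma_v$. Define the extract
$$
E_v(\oh)\equiv\forall\ox\,\Big(\bigwedge_iA_{v,i}^{h_i}\rightarrow\big(\bigwedge\Gamma_v\rightarrow\bigvee\Delta_v\big)\Big).
$$
For an edge $e:v\to w$, let $G_e$ contain $h'_j\le h_i$ for each trace pair $(A_{v,i},A_{w,j})$, and $h'_j<h_i$ for each progressing one. Reasoning in LKIH, we first show
\begin{equation}\label{local}
\neg E_v(\oh)\rightarrow\bigvee_{e:v\to w}\exists\oh'\,\big(G_e(\oh,\oh')\wedge\neg E_w(\oh')\big).
\end{equation}
Take values of $\ox$ that refute $E_v(\oh)$. If the rule at $v$ is not a case-split, its usual soundness argument gives values that falsify a premise, and under which the two atoms of every trace pair have equal arguments. If it is a case-split on $A_{v,i}$, then $(\mathit{Unfold})$ gives a production and values of its variables that falsify the corresponding premise, with each $B_j$ holding at height $h_i-1$. In both cases, every trace pair ending in $A_{w,j}$ supplies a height, $h_i$ or $h_i-1$, at which $A_{w,j}$ holds. Let $h'_j$ be the least of these. If there is no such pair, obtain $h'_j$ from $(\mathit{Tag})$. This proves (\ref{local}).

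The trace condition is the assumption of Lee's theorem. The totality of the $\rho_v$ and the formulas (\ref{rank}) are instances of $(\mathit{Ht})$. Put
$$
F(\om)\equiv\bigwedge_v\forall\oh\,\big(\rho_v(\oh)=\om\rightarrow E_v(\oh)\big).
$$
By (\ref{rank}) and (\ref{local}), $F(\om)$ holds whenever $F$ holds at all lexicographically smaller tuples. So $\forall\om\,F(\om)$ follows by $d$ nested inductions, the $j$th being on $h$ in
$$
\forall m_j<h\ \forall m_{j+1}\dots\forall m_d\ F(\om).
$$
This formula is logically equivalent to a hypothesis. Hence $E_v(\oh)$ holds for all $\oh$, and at the root $(\mathit{Tag})$ gives the endsequent.
\end{IEEEproof}

Apart from constraints on heights, these hypotheses consist of sequents of the cyclic proof, as was intended in \cite{VL}.

\begin{lemma}\label{sound}
Every sequent provable in LKIH holds in all graded models.
\end{lemma}

\begin{IEEEproof}
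A graded model is closed under the productions, by $(\mathit{Tag})$, $(\mathit{Mon})$, $(\mathit{Fold})$ and $(\mathit{Untag})$. So only induction needs attention. By $(\mathit{Ht})$, induction holds for sets defined by height formulas with parameters. It therefore suffices to show that the negation of an extract, with all variables but $h$ given values, defines such a set.

We allow the truncated predecessor in height terms. A tag containing a variable is then a nondecreasing, unbounded function of that variable. The negation of an extract has the form $\exists\og\,(\theta\wedge U)$, where $U\equiv\exists\ox\,(\varphi\wedge\bigwedge_iA_i^{\tau_i})$ and $\varphi$ is plain.

We remove the quantifiers $\exists g$ one at a time. By quantifier elimination there is $c\in\N$ such that, in $\N$, $\theta(g)\wedge\neg\theta(g+1)$ forces $g$ to lie within $c$ of $0$ or of another variable of $\theta$. These positions are named by a finite set $Z$ of terms without $g$. So if $\theta(g)$ holds, then $\theta$ holds at some member of $Z$ that is at least $g$, or else at all sufficiently large heights. Write $\theta_\infty$ for the second alternative. This dichotomy holds in the model by $(\mathit{Ht})$. Since $U$ is monotone in $g$, the formula $\exists g\,(\theta\wedge U)$ is equivalent to
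$$
\bigvee_{\tau\in Z}(\theta\wedge U)[\tau/g]\ \vee\ (\theta_\infty\wedge U_\infty),
$$
where $U_\infty$ is $U$ with the tags containing $g$ erased. Indeed, by $(\mathit{Tag})$, $(\mathit{Untag})$ and $(\mathit{Mon})$, $U_\infty$ holds exactly when $U$ holds for all sufficiently large $g$.

We are left with a disjunction of formulas $\theta(h)\wedge U(h)$. Choose $c'\in\N$ so that, at $h=h'+c'$, every tag containing $h$ equals $h'+j$ for some fixed $j\in\N$. Apply the equivalence $A^{\tau+1}\leftrightarrow D_A(\tau)$ repeatedly. This turns $U(h'+c')$ into a finite disjunction of tests in $h'$. By the minimum principle and $(\mathit{Mon})$, it defines the empty set or a set $\{h':h'\ge e\}$. Only finitely many heights lie below $c'$. Hence $U(h)$ defines the same set as some height formula with parameters, as required.
\end{IEEEproof}

By Example~\ref{mlrule}, the $\Sigma$-part of a graded model is a Henkin model.

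We turn to the way back. The next lemma lets us obtain a cyclic proof without constructing its cycles. For $b\ge1$, a \emph{$b$-derivation} is a finite derivation tree in the rules of \CL\ such that, for every open leaf, some segment of the branch to that leaf carries a trace with at least $b$ progress points. It is \emph{over} a set $\mathcal F$ if all formulas of its sequents belong to $\mathcal F$.

\begin{lemma}\label{pump}
Let $\mathcal F$ be finite. If $\Gamma\vdash\Delta$ has a $b$-derivation over $\mathcal F$ for every $b$, then it has a cyclic proof.
\end{lemma}

\begin{IEEEproof}
There are finitely many sequents over $\mathcal F$. There are also finitely many inferences between them, if we identify inferences with the same conclusion, premises and trace pairs. Consider the following game, starting at $\Gamma\vdash\Delta$. In each round Prover chooses such an inference for the current sequent, and Refuter chooses one of its premises. A player who cannot move loses. Prover wins an infinite play if some tail carries a trace with infinitely many progress points.

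A B\"uchi automaton can guess this trace, so the winning condition is $\omega$-regular. By the B\"uchi--Landweber theorem \cite{BL69}, in an $\omega$-regular game on a finite graph one of the players has a finite-memory winning strategy. If Prover has one, the plays that follow it form a cyclic proof.

Suppose that Refuter has one. Choose $b$ greater than the number of triples consisting of a sequent, a memory state and an atom of $\mathcal F$. Let Prover follow a $b$-derivation. As Refuter does not lose, the play reaches an open leaf, and so it contains a trace with $b$ progress points. Two of the rounds in which this trace progresses begin with the same triple. Prover can repeat forever the moves from the first of these rounds up to the second. Refuter then repeats her replies, and the trace progresses in every repetition. Thus Prover wins, a contradiction.
\end{IEEEproof}

Next we turn validity in graded models into a finite object. A \emph{fact} is a tagged atom whose tag is a variable. For a test $T$, a height variable $m$ and terms $\ot$, the \emph{instance} $T\langle m,\ot\rangle$ is the list of the conjuncts $\varphi,A_1^{g_1},\dots,A_k^{g_k}$ of $T$, with $m$ for $h$ and $\ot$ for $\ox$. A \emph{promise} is a pair $[T,m]$, read as ``no height below $m$ satisfies $T$''.

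A \emph{state} is a finite list of plain formulas, height formulas, facts and promises. A variable is \emph{new} if it is not free in the state. Atoms are \emph{fresh} if their arguments are pairwise distinct new variables.

\begin{defi}[Script]
A \emph{script} for a plain sequent $\Gamma\vdash\Delta$ is a finite tree of states. Its root lists $\Gamma$ and the negations of the members of $\Delta$. At every node one of the following rules is applied. Each child extends the state of its parent, and whenever a fact $A^h$ is appended, so is $A$.
\begin{itemize}
\item[S1] There are $l\ge0$ children, which append plain formulas $\psi_1,\dots,\psi_l$ respectively. LKR must prove $\Psi\vdash\exists\oy_1\psi_1,\dots,\exists\oy_l\psi_l$, where $\Psi$ is the set of plain formulas of the state and $\oy_j$ lists the new variables of $\psi_j$.
\item[S2] The same for height formulas, with validity in $\N$ in place of provability.
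\item[S3] Given $A$, append $A^h$ with $h$ new.
\item[S4] Given $A^g$, $A\approx A'$ and $g\le h$, append $A'^{\,h}$.
\item[S5] Given $A^h$, there is a child for each production $r$ for the predicate of $A$. It appends $h=g+1$, $C_r(A;A_1,\dots,A_n)$ and $A_1^g,\dots,A_n^g$, with $g$ new and the $A_j$ fresh.
\item[S6] Given $C_r(A;A_1,\dots,A_n)$, $A_1^g,\dots,A_n^g$ and $h=g+1$, append $A^h$.
\item[S7] Given $T\langle h,\ot\rangle$, with $h$ a variable of the state, append $T\langle m,\oy\rangle$ and $[T,m]$, with $m,\oy$ distinct and new. The child is called a \emph{loop node}.
\item[S8] Given $[T,m]$, $T\langle h,\ot\rangle$ and $h<m$, there are no children.
\end{itemize}
\end{defi}

\begin{lemma}\label{script}
Every plain sequent that holds in all graded models has a script.
\end{lemma}

\begin{IEEEproof}
Consider the following countably many tasks: to split into $\chi$ and $\neg\chi$, for a plain or height formula $\chi$; to append a witness, named by a new variable, for an existential plain or height formula of the state; and to apply one of S3--S7 to given items. The first two kinds are instances of S1 and S2. List the tasks so that each occurs infinitely often.

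Build a tree from the root. Close a node by S8, or by S1 or S2 with $l=0$, if this is possible. Otherwise perform the next applicable task. If the tree is finite, it is a script. If not, K\"onig's lemma gives an infinite branch. Let $X$ be the set of items on it. A task that becomes applicable stays so, and is eventually performed.

The plain formulas of $X$ form a complete, LKR-consistent set with witnesses. They are therefore the formulas true in its term model, which is closed under the productions. Likewise the height formulas of $X$ are those true in their term model. Every finite set of them is satisfiable in $\N$, so this model satisfies $(\mathit{Ht})$. In both sorts, every element is named by a variable.

Declare a fact true when it belongs to $X$. By S4, this respects equality and satisfies $(\mathit{Mon})$. We have $(\mathit{Untag})$ by the convention on appending facts. Rules S3, S5 and S6 give $(\mathit{Tag})$, $(\mathit{Unfold})$ and $(\mathit{Fold})$.

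Suppose that a test $T$, with parameters named by variables, holds at some height. Then $X$ contains an instance of it. By S7 there is $m$ such that $T(m)$ holds and $[T,m]\in X$. Since S8 never applies on the branch, $m$ is least. We have built a graded model in which $\Gamma\vdash\Delta$ fails, a contradiction.
\end{IEEEproof}

We now fix a script and a number $b\ge1$, and execute the script so as to produce a $b$-derivation. Height variables receive natural numbers as values, and these stay outside the sequents. At S3 we pretend that the atom has height $b$, and at S7 we pretend that the present instance is minimal. The first pretence fails only after $b$ successive case-splits, and then we may stop. When the second fails, at S8, we return to the loop node with the better instance.

Rule S6 needs care, because an atom obtained by a right rule starts a new trace. We record how the atom was derived. When the script later unfolds it, we consult the record and make no case-split.

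\begin{defi}[Record]
A \emph{record} is a finite tree labelled with atoms whose arguments come from a reserve of variables $z_0,z_1,\dots$ not used in the script. Each node is either a \emph{token}, which is a leaf with an \emph{age} $a\le b$, or a \emph{production node}, which is marked with a production $r$ and has one child for each inductive premise of $r$.

A token has \emph{value} $b-a$ and \emph{depth} $0$. The value of a production node is one more than the maximum of the values of its children, with $\max\emptyset=0$, and likewise for its depth. A record has the value and depth of its root.

The \emph{formulas of a record} are its labels, together with $C_r(R;R_1,\dots,R_n)$ for each production node labelled $R$ whose children are labelled $R_1,\dots,R_n$.
\end{defi}

\begin{defi}[Configuration]
A \emph{configuration} consists of
\begin{itemize}
\item a node of the script;
\item an assignment $\alpha$ of natural numbers to the height variables of its state, satisfying its height formulas;
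\item for each occurrence of a fact $A^h$ in the state, a record of value at most $\alpha(h)$, whose root $R$ has the predicate of $A$.
\end{itemize}
Its sequent is $\Theta\vdash$, where $\Theta$ contains the plain formulas of the state and, for each fact $A^h$, the formula $A\approx R$ and the formulas of its record.
\end{defi}

Two derived rules of \CL\ will connect these sequents.

The rule $(\mathit{Step})$ infers $\Theta\vdash$ from the premises $\Theta_j\vdash$, for $1\le j\le l$, provided that LKR proves
$$
\Theta\vdash\exists\oy_1\bigwedge\Theta_1,\ \dots,\ \exists\oy_l\bigwedge\Theta_l,
$$
where $\oy_j$ lists the variables free in $\Theta_j$ but not in $\Theta$. To derive it, cut on these formulas, decompose them on the left while keeping $\Theta$, and weaken. Every atom of $\Theta\cap\Theta_j$ is traced to itself.

The rule $(\mathit{Split})$ applies to an atom $R\in\Theta$. It infers $\Theta\vdash$ from the premises
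$$
\Theta,\ C_r(R;R_1,\dots,R_n),\ R_1,\dots,R_n\vdash,
$$
one for each production $r$ for the predicate of $R$. The arguments of the $R_j$ are distinct variables not free in $\Theta$. To derive it, make a case-split on $R$ and keep $R$. For each argument $t$ of each $B_j$, introduce an equation $t=z$ by a cut on $\exists z\,(t=z)$. Rewrite a copy of $B_j$ into $R_j$ by the equality rule, and finish with $(\mathit{Step})$. Every atom of $\Theta$ is traced to itself, and $R$ is traced with progress to each $R_j$.

We define a tree of configurations, starting at the root of the script, which has no facts and no height variables. A configuration that contains a token of age $b$ is \emph{stopped} and has no successors. The successors of any other configuration depend on the rule at its node. Values and records are kept unless we say otherwise. New labels always use the first reserve variables that are not free in the current sequent.
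\begin{itemize}
\item[S1] Pass to every child.
\item[S2] Pass to one child whose formula is satisfied by an extension of $\alpha$, and extend $\alpha$ accordingly. The side condition ensures that there is one.
\item[S3] Put $\alpha(h)=b$. The record of $A^h$ is a new token of age $0$.
\item[S4] The new fact receives the record of $A^g$.
\item[S5] Let $R$ be the root of the record of $A^h$. If it is a production node marked $r$, pass to the child for $r$ only, and give $A_j^g$ the $j$th immediate subrecord. If it is a token of age $a$, apply $(\mathit{Split})$ to $R$, pass to every child, and give $A_j^g$ the token $R_j$ with age $a+1$. In both cases put $\alpha(g)=\alpha(h)-1$.
\item[S6] The record of $A^h$ is a new production node marked $r$, placed over the records of the $A_j^g$.
\item[S7] Put $\alpha(m)=\alpha(h)$. The facts of $T\langle m,\oy\rangle$ receive the records of the corresponding facts of $T\langle h,\ot\rangle$.
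\item[S8] \emph{Jump} to the ancestor loop node $w$ that appended $[T,m]$ and $T\langle m,\oy\rangle$. Replace $\alpha(m)$ by the smaller number $\alpha(h)$. Give the facts of $T\langle m,\oy\rangle$ the records of the corresponding facts of $T\langle h,\ot\rangle$. Discard the values and records of all variables and facts that do not belong to $w$.
\end{itemize}
A branch of this tree is called a \emph{run}.

\begin{exam}
For Example~\ref{hydra}, take the test $T(h)$ obtained by negating $F(h)$. A script brings the two atoms of a counterexample to a common height, applies S7, unfolds, finds a counterexample of smaller height, and closes by S8. A run goes through the loop node repeatedly, each time with two tokens descended from the previous two. It does so until it reaches a closed leaf or a token of age $b$.
\end{exam}

\begin{lemma}\label{execute}
The tree of configurations is well defined and finite. Its sequents form a $b$-derivation of $\Gamma\vdash\Delta$ when the derived rules are expanded.
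\end{lemma}

\begin{IEEEproof}
We first check that the successors are configurations. In a configuration that is not stopped, all records have positive value. So at S5 we have $\alpha(h)\ge1$, and the new records have value at most $\alpha(h)-1$. At S6 the new value is at most $\alpha(g)+1=\alpha(h)$. At S7 and S8, the variable $m$ was new when the loop node was formed. It occurs in none of the height formulas of that node, and in none of its facts outside $T\langle m,\oy\rangle$. The tags of the facts of $T\langle m,\oy\rangle$ get the values that the corresponding tags in $T\langle h,\ot\rangle$ had. The other cases are immediate.

Now let $\Theta\vdash$ be the sequent of a configuration, and $\Theta'\vdash$ that of a successor. At S1 we use $(\mathit{Step})$, and at S2 the sequent does not change. At S3--S6 we also use $(\mathit{Step})$, after $(\mathit{Split})$ where this was indicated. The witnesses are the arguments of $A$ for a new root at S3 and S6, and the arguments of $R_j$ for those of $A_j$ at S5. With these witnesses the formulas of $\Theta'$ follow by equality reasoning and, at S6, the right rule of $r$.

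At S7 and S8, the variables $\oy$ occur in $\Theta'$ only in the formulas that come from $T\langle m,\oy\rangle$. Hence $\Theta'[\ot/\oy]\subseteq\Theta$, and we use weakening and substitution. At the root, cuts lead from $\Gamma\vdash\Delta$ to the first sequent.

Every token of a successor is either a token of the previous configuration or has just been created. In the first case it is traced to itself, since the substitution $[\ot/\oy]$ does not affect reserve variables. By induction, every token of age $a$ ends a trace with at least $a$ progress points. The only open leaves are the stopped configurations, and these have the required trace.

Finally, suppose that some run is infinite. The script is finite, so the run jumps infinitely often. Among the loop nodes to which it jumps infinitely often, let $w$ be one nearest to the root. Jumps go to ancestors, so from some jump to $w$ onwards the run stays in the subtree of $w$. From then on, the value of the variable $m$ introduced at $w$ changes only at jumps to $w$, and each of these decreases it. This is impossible, and the tree is finite by K\"onig's lemma.
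\end{IEEEproof}

A run may pass through S6 more and more often as $b$ grows. To apply Lemma~\ref{pump}, we must show that the records nevertheless stay small.

\begin{lemma}\label{depth}
The depth of the records in all configurations is bounded by a number that depends only on the script.
\end{lemma}

\begin{IEEEproof}
For consecutive configurations of a run, draw a \emph{link} from a fact of the first to a fact of the second whenever the record of the latter is obtained from that of the former. The links from $A_j^g$ to $A^h$ at S6 have weight $1$. The links from $A^h$ to $A_j^g$ at S5 have weight $-1$. All other links keep or copy a record, and have weight $0$. A \emph{flow} is a possibly empty sequence of consecutive links, and its weight is the sum of their weights. We need two observations.

(i) The depth of the record of a fact is at most one more than the greatest weight of a flow ending in that fact. This follows by induction along the run. Tokens and childless production nodes have depth at most $1$, which the empty flow covers. Rule S6 adds one to the greatest depth of the records it uses. An immediate subrecord, taken at S5, has depth smaller by at least one.

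(ii) Call $\alpha(h)$ the \emph{level} of a fact $A^h$. The weight of a flow is at most its final level minus its initial level. Indeed, for a single link the weight equals the change of level, except at S4, where the level may rise at weight $0$.

By (i) it suffices to bound the weights of flows. For each node $v$ of the script, we find a number $W_v\ge0$, independent of $b$, that bounds the weight of every flow during which the run stays in the subtree of $v$. We proceed from the leaves. Let $W$ be the maximum of the bounds for the children of $v$, or $0$ if there are none, and let $f$ be the number of facts of $v$.

Cut such a flow at the visits of the run to $v$. Apart from its first and last link, each piece lies in the subtree of a single child. So each piece has weight at most $W+2$.

Between two of these visits no height variable of $v$ increases, since only jumps change existing values, and jumps decrease them. By (ii), if the flow is at the same fact of $v$ at two visits, the part between them has weight at most $0$.

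Starting at the first visit, skip to the last visit at which the flow is at the same fact. Follow one piece, and repeat. Each fact of $v$ is used at most once in this way, so at most $f+1$ pieces are not skipped, counting the one before the first visit. Thus $W_v=(f+1)(W+2)$ is a bound. The bound for the root covers all flows.
\end{IEEEproof}

\begin{theo}[Equivalence and completeness]\label{main}
Let $\Sigma$ be a countable language, $\Phi$ a finite set of productions, and $\Gamma\vdash\Delta$ a plain sequent. The following are equivalent.
\begin{itemize}
\item[(a)] $\Gamma\vdash\Delta$ is provable in \CL.
\item[(b)] $\Gamma\vdash\Delta$ is provable in LKIH.
\item[(c)] $\Gamma\vdash\Delta$ holds in all graded models.
\item[(d)] There is a finite set of formulas over which $\Gamma\vdash\Delta$ has a $b$-derivation for every $b$.
\end{itemize}
\end{theo}

\begin{IEEEproof}
Lemmas~\ref{forward}, \ref{sound} and~\ref{pump} give (a)$\Rightarrow$(b), (b)$\Rightarrow$(c) and (d)$\Rightarrow$(a). Assume (c). Lemma~\ref{script} gives a script, and Lemma~\ref{execute} gives a $b$-derivation for each $b$.

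A configuration has boundedly many facts, and by Lemma~\ref{depth} their records have bounded size. So each sequent contains boundedly many reserve variables. As we always take the first available ones, only finitely many are used for all $b$ together. Neither $\alpha$ nor the ages appear in the sequents. Hence only finitely many sequents occur, and only finitely many instances of $(\mathit{Step})$ and $(\mathit{Split})$. Fix one expansion of each instance. All the $b$-derivations are then over one finite set, which is (d).
\end{IEEEproof}

The theorem also describes the Henkin models in which cyclic reasoning is sound.

\begin{coro}
A $\Sigma$-structure satisfies all sequents provable in \CL\ if and only if it has an elementary extension that expands to a graded model. Consequently, LKID and \CL\ are equivalent for $\Sigma$ and $\Phi$ if and only if every Henkin model has such an extension.
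\end{coro}

\begin{IEEEproof}
A structure with such an extension satisfies these sequents, by (a)$\Rightarrow$(c). Suppose that $M$ has no such extension. Graded models are defined by first-order axioms, and these are inconsistent with the elementary diagram of $M$. By compactness, some plain formula $\varphi(\ox)$ is satisfiable in $M$ but in no graded model. By (c)$\Rightarrow$(a), the sequent $\varphi\vdash$ has a cyclic proof, and it fails in $M$. The second claim follows because LKID is sound and complete for Henkin models and is contained in \CL\ \cite{BS}.
\end{IEEEproof}

Informal proofs often use a sum or a multiset of heights as their measure. Let LKIW be obtained from LKIH by three changes. First, delete $(\mathit{Fold})$, keeping the right rules for untagged atoms. Second, add to the height sort symbols for arbitrary functions and relations on $\N$, and let $(\mathit{Ht})$ cover all height formulas valid in $\N$. Third, for every well-founded relation $\prec$ on $\N$ and every hypothesis $F$ of the larger language, add the rule
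$$
\frac{\Gamma,\ \forall g\,(g\prec h\rightarrow F(g))\vdash F(h),\Delta}{\Gamma\vdash F(\tau),\Delta},
$$
with $h$ not free in $\Gamma,\Delta$. Since tuples can be coded, this allows induction along any well-founded relation on tuples of heights, computable or not.

\begin{theo}[Arbitrary measures]\label{measures}
LKIW, which lacks $(\mathit{Fold})$, proves the same plain sequents as \CL.
\end{theo}

\begin{IEEEproof}
One direction is Lemma~\ref{forward}. Conversely, take an LKIW proof of a plain sequent. Keep only the finitely many extra symbols that it uses. For each relation $\prec$ of its inductions, add a well-order $\sqsubset$ of $\N$ that contains $\prec$. For ordinary induction we use $<$ itself.

Let a test now be a formula
$$
T(h)\equiv\exists\og\,\exists\ox\,(\theta\wedge\varphi\wedge A_1^{g_1}\wedge\dots\wedge A_k^{g_k}),
$$
where $\theta$ is a height formula and $\og=g_1,\dots,g_k$, together with one of these well-orders. The minimum principle now asks for a $\sqsubset$-least solution. The negation of a hypothesis is equivalent to a finite disjunction of tests. If each satisfiable disjunct has a $\sqsubset$-least solution, then so does the disjunction when it is satisfiable, and this solution is $\prec$-minimal. So the sequent holds in every structure that is closed under the productions and satisfies the remaining initial sequents and the minimum principle.

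Adapt scripts as follows. Rule S6 is omitted. An instance also substitutes variables for $\og$, and lists $\theta$. Rule S7 takes new variables for $\og$, and S8 uses $h\sqsubset m$. The proof of Lemma~\ref{script} used S6 only to obtain $(\mathit{Fold})$, so it gives a script of this kind.

In executing S7 and S8, give all the new height variables of the loop node the values of the corresponding variables of the given instance. Then $\theta$ holds at the loop node, and the records satisfy their bounds. The proof of Lemma~\ref{execute} applies, with the well-foundedness of $\sqsubset$ giving finiteness. Without S6 every record is a single token, so Lemma~\ref{depth} is not needed. We obtain (d) as in Theorem~\ref{main}, and Lemma~\ref{pump} gives a cyclic proof.
\end{IEEEproof}

Finally, we use a graded model to show that Theorem~\ref{main} fails if tags may occur in the conclusions of extracts.

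\begin{prop}\label{sharp}
Let $\Sigma$ consist of $0$, $S$, $\nat$ and unary ordinary predicates $p,q$. The sequent
$$
\begin{array}{l}
\forall x\,(p\,x\rightarrow p\,(S\,x)),\ \forall x\,(q\,x\rightarrow q\,(S\,x)),\\
\qquad\nat\,u,\ \nat\,w,\ p\,u,\ q\,w\ \vdash\ \exists x\,(p\,x\wedge q\,x)
\end{array}
$$
has no cyclic proof. It becomes provable in LKIH if the conclusion of an extract may have tagged atoms as disjuncts.
\end{prop}

\begin{IEEEproof}
Let $M$ be the linear order $\N+\mathbb Z+\mathbb Z$, with its least element and successor, and let $\nat$ hold everywhere. Take $u$ in the first copy of $\mathbb Z$ and $w$ in the second. Let $p=\{u+j:j\in\N\}$ and $q=\{w+j:j\in\N\}$. The sequent fails in $M$. Use the order $M$ also for the heights, and let $(\nat\,x)^h$ mean $x<h$. The initial sequents of LKIH hold.

A test is equivalent to $\exists x_1\dots x_k\,(\varphi\wedge\bigwedge_ix_i<g_i)$, where $\varphi$ is plain and so does not mention the order. By Gaifman's locality theorem \cite{Gai}, there is $d$ such that the truth of $\varphi$ in $M$ depends only on the isomorphism type of the $d$-neighbourhood of $\ox$ and the parameters, in the successor graph coloured by $0$, $p$ and $q$.

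Let $K$ consist of $0,u,w$ and the parameters of $\varphi$. Let $K'$ be the finite set of points within distance $k(2d+1)$ of $K$. The set $V=\N\cup p\cup q\cup K'$ is well-ordered. Given a witness $\ox$, join two points of $K\cup\{x_1,\dots,x_k\}$ if their distance is at most $2d+1$. A component that meets $K$ lies in $K'$. A component not contained in $V$ therefore lies in a copy of $\mathbb Z$ and has an uncoloured $d$-neighbourhood. Translate each such component to a part of $\N$ far from all the other points. This preserves $\varphi$ and raises no $x_i$. So witnesses may be taken from $V^k$.

The solutions of the test thus form a union of sets $\{h:h\ge e\}$, where $e$ is $0$ or the successor of a member of $V$. The union is empty or has a least element. Hence the model is graded, and by Theorem~\ref{main} there is no cyclic proof.

For the second claim, let $L(x,h)$ be $(\nat\,x)^{h+1}\wedge\neg(\nat\,x)^h$. By $(\mathit{Unfold})$ and $(\mathit{Fold})$, $L(x,0)$ implies $x=0$, and $L(x,h+1)$ implies $x=S\,x'$ for some $x'$ with $L(x',h)$. Induction on $h$ gives
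$$
\forall x\,\forall y\,(L(x,h)\wedge L(y,h)\rightarrow x=y).
$$
By $(\mathit{Tag})$ and induction on $\neg(\nat\,u)^h$, there is $g$ with $L(u,g)$. Another induction on $h$, using uniqueness at $h=g$, gives
$$
\forall x\,(g\le h\wedge L(x,h)\rightarrow p\,x).
$$
Both displayed formulas have the permitted shape once the negated tagged atoms are moved to the conclusion. In the same way we find $g'$ with $L(w,g')$, and the corresponding statement for $q$. If $g\le g'$ then $w$ satisfies both $p$ and $q$, and otherwise $u$ does.
\end{IEEEproof}

\section{Further Work}

Our passage from LKIH to \CL\ goes through models and games, and we have not estimated the size of the resulting proof. A syntactic construction of scripts, by elimination of cuts, should give a bound. It might also apply to intuitionistic calculi, which our classical argument does not cover.

Theorem~\ref{main} allows $(\mathit{Fold})$ with order and successor, and Theorem~\ref{measures} allows arbitrary arithmetic without $(\mathit{Fold})$. Our proof does not cover $(\mathit{Fold})$ together with addition. When a sum of heights decreases, one summand may grow, and the argument for Lemma~\ref{depth} no longer applies. It would be interesting to find a soundness condition on cyclic derivations that matches this calculus, and to extend graded models to nested least and greatest fixed points.

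\end{document}
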